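# Imaginary Dirac eigenvalues at nonzero chemical potential: lower bounds for a quenched lattice gauge theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real chiral random matrices with a chemical potential keep a fraction of order $1/\sqrt N$ of their eigenvalues on the imaginary axis and have no quenched chiral condensate. We prove that both properties can fail in a gauge theory with the same symmetries, the quenched four-dimensional $SU(2)$ lattice theory with adjoint staggered quarks. For every gauge coupling, chemical potential and number of time slices, the mean fraction of exactly imaginary eigenvalues stays bounded away from zero as the spatial volume grows. For small chemical potential this also holds at zero temperature. If one spatial direction has fixed length and its hopping is large enough at fixed gauge couplings, the fraction is at least $2/3-\epsilon$ in every volume, and the quenched condensate at zero temperature survives at nonzero chemical potential. All results are at fixed lattice spacing.

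---

The eigenvalues that a real nonsymmetric operator keeps on a symmetry axis have physical meaning. In a superconductor with columnar defects they describe pinned vortex lines [1,2]. In QCD a line of imaginary Dirac eigenvalues through the origin produces the chiral condensate [3], and a chemical potential $\mu$ tends to dissolve this line [4].

Halasz, Osborn and Verbaarschot [5] studied chiral random matrices at $\mu\neq0$ for the three values of the Dyson index $\beta$. They found that the line survives only for $\beta=1$, and only as a finite size effect. It holds a fraction $\alpha_0\sim1/\sqrt N$ of the eigenvalues, and the quenched condensate vanishes for any $\mu\ne0$. They ended by suggesting that localized eigenfunctions could keep $\alpha_0$ finite and change the chiral properties of the two-color theory. In this letter we prove that both things happen on the lattice. The random matrix results therefore cannot be extended to every gauge theory in the symmetry class.

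The square root law is a theorem for real Ginibre matrices [6] and for the two-matrix version of the chiral ensemble [7,8]. In local models, numerical work finds this law for extended states and a finite fraction for localized states [9]. The closest rigorous result is due to Goldsheid and Sodin [10]. They proved that eigenvalues of the Hatano–Nelson chain stay exactly real while the nonhermiticity is below the Lyapunov exponent, and outlined an extension to higher dimensions. They assume an independent random potential. A gauge theory has no such potential, and its links are correlated. Localization by random links has been proved for certain abelian fields in two dimensions [11].

Localized Dirac modes are well documented in simulations [12]. Two ideas behind our last example come from earlier work: loops around a short direction act as a random potential [13], and localized modes can support a quenched condensate without Goldstone bosons [14].

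We use a periodic lattice with even sides $L_0,\dots,L_3\ge4$ and $V$ sites. The links $U_b\in SU(2)$ have the weight $\exp(\sum_p\kappa_p\,{\rm tr}\,U_p)$ with respect to Haar measure, where $|\kappa_p|\le\kappa$. Brackets denote this quenched average. Let $R_b\in SO(3)$ be the adjoint matrix of the link $b=(x,x+\hat\nu)$. The staggered Dirac operator has the blocks

$$
D_{x,x+\hat\nu}=\xi_\nu\eta_b\,e^{\mu\delta_{\nu0}}R_b,\qquad
D_{x+\hat\nu,x}=-\xi_\nu\eta_b\,e^{-\mu\delta_{\nu0}}R_b^{-1}. \tag{1}
$$

Here $\mu$ is real, and the staggered signs $\eta_b$ include antiperiodic boundary conditions. We allow an anisotropy $\xi_1=\xi\ge1$ and put the other $\xi_\nu$ equal to one. The operator is real, and it is the standard lattice realization of $\beta=1$ [15]. We write $\alpha_0$ for the mean fraction of purely imaginary eigenvalues, and

$$
\Sigma(m,\mu)=\frac1{3V}\,{\rm tr}\,(D+m)^{-1}.
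$$

We prove three statements.

**(I)** *Let $\xi=1$. For every $\kappa$, $\mu$ and $L_0$ there are a constant $c>0$ and an interval $I$ of positive length such that, for all sufficiently large $L_1,L_2,L_3$ and every interval $J\subset I$,*

$$
\big\langle\#\{\text{eigenvalues of }D\text{ in }iJ\}\big\rangle\ge c\,V|J|. \tag{2}
$$

*There is a $\mu_0(\kappa)>0$ such that, for $|\mu|\le\mu_0$, this holds with $c$ and $I$ independent of $L_0$ once all four sides are large.*

**(II)** *Fix $\kappa$, $\mu$, $L_1$ and $\epsilon>0$. If $\xi$ is large enough, then $\alpha_0\ge2/3-\epsilon$ for all $L_0,L_2,L_3$.*

**(III)** *Fix $\kappa$, $\mu$, $L_1$, and then a sufficiently large $\xi$. There is a $c>0$ such that, for every $0<m\le1$, as $L_0=L_2=L_3=L\to\infty$,*

$$
\Sigma(m,\mu)-\Sigma(m,0)\to0\ \text{ in probability},\qquad
{\rm Prob}\,[\Sigma(m,\mu)\ge c]\to1. \tag{3}
$$

Since $\Sigma$ is odd in $m$, the resolvent in (III) has a discontinuity of order one at the origin. At fixed $L_0$, statement (I) places no restriction on $\mu$. The modes responsible for it wind around the time direction, so $\mu$ cannot be gauged away as in [1,10].

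For comparison, fundamental $SU(3)$ and $SU(2)$ quarks ($\beta=2$ and $4$) have $\alpha_0=0$ on every such lattice when $\mu\ne0$. Since $D(\mu)^\dagger=-D(-\mu)$, an imaginary eigenvalue is common to $D(\mu)$ and $D(-\mu)$. For $SU(2)$ it is also a double eigenvalue, by Kramers' theorem. Thus a resultant, respectively a discriminant, must vanish. These are polynomials in the links, so it is enough to find one point of the complexified group where they do not vanish.

Put the spatial links equal to one and let $\zeta\to\infty$. For $SU(3)$ take the time links ${\rm diag}(\zeta,\zeta,\zeta^{-2})$. Up to $O(1)$, the eigenvalues of $D(\pm\mu)$ have moduli $\zeta e^{\pm\mu}$ and $\zeta^2e^{\mp\mu}$, so the spectra are disjoint. For $SU(2)$ take ${\rm diag}(\zeta^n,\zeta^{-n})$, with a different integer $n\ge1$ at each spatial site. The time part of $D$ is normal and all distances between its eigenvalues diverge. The spatial part is bounded, so the spectrum is simple.

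We return to (1). Multiplying it by $(-1)^{x_0+\dots+x_3}$ gives a real matrix $H$ with blocks $\xi_\nu e^{\mu\delta_{\nu0}}W_b$ and $\xi_\nu e^{-\mu\delta_{\nu0}}W_b^T$. Here $W_b=\sigma_bR_b$, and the product of the signs $\sigma_b$ around every plaquette is $-1$. A factor $i$ on the odd sites shows that $D$ is similar to $iH$. We therefore count real eigenvalues of $H$.

Let $H_X$ be the restriction to a set of sites $X$, and let $G^X=(H_X-z)^{-1}$, extended by zero. For the whole lattice we write $G$. We shall use

$$
G_{xy}=G^X_{xy}-\sum_{u\in X,\;v\notin X}G^X_{xu}H_{uv}G_{vy}\qquad(x\in X) \tag{4}
$$

and its transpose. The positive constants $c,C$ may change from line to line. They never depend on the sides that are allowed to grow.

Our first tool is a version of the fractional moment method [16]. Following Elgart, Shamis and Sodin [17], we use that resolvents are ratios of polynomials, and we obtain their boundedness together with their decay. We apply this to the gauge measure reweighted by a small power of the resolvent.

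Call a distribution of links *regular* if the conditional density of each link, given the others, lies between $e^{-24\kappa}$ and $e^{24\kappa}$. The gauge measure and its conditional measures are regular. The norm of any block of $G^X$ has the form $f=\|P\|/|Q|$, where $Q=\det(H_X-z)$. Both $P$ and $Q$ have degree at most six in each $R_b$. As a function of one link,

$$
{\rm Haar}\{|Q|\le u\max|Q|\}\le Cu^{1/36}. \tag{5}
$$

Indeed, in one Euler angle $|Q|$ is proportional to a product of at most twelve factors $|e^{i\phi}-z_j|$. It falls below $u^{1/3}$ times its maximum only where some factor is below $u^{1/36}(1+|z_j|)$. Starting at a maximum and releasing the three angles in turn gives (5). The same bound holds for $\|P\|$, by applying it to a matrix element between unit vectors that attains the maximal norm.

Put $s=1/100$. By (5), the integral of $|Q|^{-s}$ over one link is at most $C$ times its value at any fixed point. Integrating link by link shows that $\langle f^s\rangle<\infty$ whenever $Q\neq0$ for one configuration.

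Let ${\rm Prob}_f$ be a regular distribution reweighted by $f^s/\langle f^s\rangle$. (If $f\equiv0$ there will be nothing to prove.) For a set $\Omega\subset SU(2)$ of Haar measure $|\Omega|$,

$$
c|\Omega|^2\le{\rm Prob}_f\,[U_b\in\Omega\mid\text{other links}]\le C|\Omega|^{1/2}, \tag{6}
$$

with constants that depend only on $\kappa$. To see this, normalize $\max\|P\|=\max|Q|=1$. Then (5) gives $\int f^{2s}\le C$ and $\int_\Omega f^s\ge c|\Omega|^{1+36s}$. The lower bound follows at once, and the upper bound follows from the Schwarz inequality.

Our second tool is a Kac–Rice type count, in the spirit of Wegner's bounds on the density of states [18]. Call a real eigenvalue *attached* to a set $K$ if it is algebraically simple and its eigenvector has more than half of its squared norm in $K$. No eigenvalue is attached to two disjoint sets. Suppose the links depend analytically on a parameter $t$, and let $N_K(t)$ count the attached eigenvalues in a set $J$. They move along analytic arcs, so a change of variables gives, for any weight $p\ge0$,

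$$
\int dt\,p(t)N_K(t)\ge\int_JdE\sum_t\frac{p(t)}{|dE/dt|}. \tag{7}
$$

The sum runs over those $t$ for which $E$ is an attached eigenvalue with $dE/dt\ne0$. The right side can be estimated one energy at a time, so we need no information on level spacings.

We now prove (I), beginning with a resolvent bound near $E_*=6+2\cosh\mu$. For $\xi=1$,

$$
{\rm Re}\,(\psi,(E_*-H)\psi)\ge q(\psi)\equiv\sum_{b=(x,y)}|\psi_x-W_b\psi_y|^2, \tag{8}
$$

because the left side is the same sum with weight $\cosh\mu$ on the time links.

Divide the sites into disjoint $2^4$ hypercubes, called cells. A cell is *stiff* if, for all $\psi$, its own links contribute at least $\frac12\sum_{x\in{\rm cell}}|\psi_x|^2$ to $q$. For a single color on a plaquette with sign product $-1$, the lowest eigenvalue of this form is $2-\sqrt2>\frac12$. We call such a plaquette frustrated. Suppose the links of a cell are diagonal and each color has four parallel frustrated plaquettes in it. Then the cell is stiff, and stays so under small changes of the links. An example is $U_b\equiv1$.

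Freeze the links inside a box of cells so that all its cells are stiff, and let the other links have a regular distribution. We claim that, for large $L_1$,

$$
\langle\|G_{xy}(E)\|^s\rangle\le Ce^{-\gamma|x-y|}\qquad(E\ge E_*-\delta). \tag{9}
$$

The constants $C$, $\gamma>0$ and $0<\delta<1/4$ depend only on $\kappa$ and on an upper bound for $|\mu|$.

Fix $y$ and call the left side $F(x)$. It is finite, since $H-E$ is invertible when all cells are stiff. Take $f=\|G_{xy}\|$ and let $X$ be the ball of radius $k$ around $x$. By (6), under ${\rm Prob}_f$ each cell is stiff with probability at least some $p_0>0$, given all links outside it. Put $\ell=C_1\log k$. The probability that some site of $X$ has no stiff cell within distance $\ell$ is at most $(2k+1)^4(1-p_0)^{\ell/2}$. For large $C_1$ this is below $1/2$.

On the complementary event, join each site of $X$ to a stiff cell by a path of length at most $\ell$. The Schwarz inequality along these paths gives $\|\psi\|^2\le C\ell^5q(\psi)$ for $\psi$ supported in $X$. With $2\delta=1/(C\ell^5)$ we obtain ${\rm Re}(E-H_X)\ge\delta$. Conjugation by $e^{a|u-x|}$ changes $H_X$ by $O(a)$ in norm. This gives the Combes–Thomas bound [19]

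$$
\|G^X_{xu}\|\le(2/\delta)\,e^{-c\delta|x-u|}.
$$

By the definition of ${\rm Prob}_f$, this event carries at least half of $F(x)$. Hence (4) gives

$$
F(x)\le C\delta^{-s}\Big[1_{|x-y|\le k}+k^4e^{-cs\delta k}\max_{|v-x|\le k+1}F(v)\Big].
$$

Since $\delta$ is of order $(\log k)^{-5}$, we can fix $k$ so that the coefficient of the maximum is at most $1/2$. Maximizing over $x$ bounds $F$, and iteration gives (9).

Next we construct a trap with one simple level above $E_*-\delta$. We work on the lattice with infinite spatial sides. Take $W_b={\rm diag}(w^1,w^2,w^3)$, where the signs $w^1,w^2$ are free and $w^1w^2w^3=\sigma_b$. In the *background* configuration, $w^1=(-1)^{x_1}$ on links in direction 2, $w^2=(-1)^{x_1}$ on links in direction 3, and otherwise $w^1=w^2=1$. The three colors are frustrated on all plaquettes in the $(1,2)$, $(1,3)$ and $(0,1)$ planes, respectively. Thus ${\rm Re}\,H^{\rm bg}\le E_*-\frac12$.

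Now change $w^1$ from $-1$ to $+1$, and adjust $w^3$, on one spatial link after another. Each change is made on all $L_0$ time slices at once. Colors 2 and 3 keep their frustrated planes and hence the above bound. Color 1 has the operator

$$
e^\mu T+e^{-\mu}T^{-1}+H_{\rm sp},
$$

where $T$ is the periodic time shift and $H_{\rm sp}$ is a symmetric operator on $\mathbb Z^3$.

Initially $H_{\rm sp}\le6-\frac12$. When all signs in a large cube are positive, the top of its spectrum exceeds $6-\delta/2$. Each step adds a matrix with only one positive eigenvalue. So at the first step where the top exceeds $6-\delta/2$, the spectrum above this value is a single simple eigenvalue. We stop there. Nonzero time momenta have smaller real parts, so $H$ now has an isolated simple real eigenvalue $E_0>E_*-\delta$.

Call the finitely many changed links the *core*, let $\Pi$ project on their endpoints, and put $\Delta=H-H^{\rm bg}$. The finite determinant

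$$
\Phi=\det\big(1+\Delta\,\Pi G^{\rm bg}(E)\Pi\big) \tag{10}
$$

vanishes at an eigenvalue of $H$ outside the background spectrum to an order equal to its algebraic multiplicity [20]. It therefore has a simple zero at $E_0$.

For the second part of (I) we take time infinite as well, with the $\delta$ that belongs to $|\mu|\le1$. At $\mu=0$, changing single links in the same way produces a simple eigenvalue $E_0>8-\delta/2$. Choose $\mu_0\le1$ with $2\cosh\mu_0-2\le\delta/2$, so that again $E_0>E_*-\delta$. The chemical potential multiplies $\Delta_{xy}$ and $G^{\rm bg}_{xy}$ by $e^{\mu(y_0-x_0)}$. For the resolvent this follows from the Neumann series at large $E$, and by analyticity for all $E>E_*-\frac12$. Thus $\Phi$ does not depend on $\mu$ and keeps its simple zero. The rest of the argument covers both cases.

The zero moves analytically with the core links. It cannot be constant, for then $\Phi$ would vanish identically at $E_0$, whereas $\Phi=1$ in the background. After a small change of the core links and of $E_0$, we can therefore find a rotation $U_b\to e^{it\tau}U_b$ of one core link with $\partial_t\Phi\ne0$ at $(0,E_0)$. This is our trap configuration. Choose $t_1>0$ and a compact interval $I\subset(E_*-\delta,\infty)$ around $E_0$ such that

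$$
\partial_t\Phi\,\partial_E\Phi\ne0\ \text{ on }[-t_1,t_1]\times I,\qquad
\Phi(-t_1,E)\,\Phi(t_1,E)<0\ \text{ on }I. \tag{11}
$$

It remains to plant the trap in the random gauge field. Let $K$ be a box of cells that extends a distance $n$ beyond the core, and winds around time if $L_0$ is fixed. Let $\mathcal N$ be the event that the links inside $K$ are within $1/n$ of the trap configuration. Condition on such values of these links and fix $E\in I$. Let $H'$ be $H$ with the core reset to the background, and let $G'$ be its resolvent.

For large $n$ all cells of $K$ are stiff for $H'$, so (9) applies. By Markov's inequality, with conditional probability at least $1/2$ the rows and columns of $G'$ at the sites adjacent to $K$ have total norm at most $Cn^{4/s}$. On the other hand ${\rm Re}(E-H'_K)\ge1/4$, so $G'^K$ is exponentially small in $n$ between the core and the boundary of $K$. On this event (4) gives

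$$
G'\Pi=G'^K\Pi+o(1),\qquad\Pi G'=\Pi G'^K+o(1) \tag{12}
$$

in norm as $n\to\infty$, uniformly in $E$ and $V$.

The background resolvent also obeys (12), and $G'^K$ is within $O(1/n)$ of its background value. Hence $\Pi G'\Pi$ and its energy derivative $(\Pi G')(G'\Pi)$ are within $o(1)$ of their background values. Let $H_t$ be $H$ with the chosen link rotated. At the given $E$, the real function $\det(H_t-E)/\det(H'-E)$ and its first derivatives are then uniformly close to those of $\Phi$.

Fix a large $n$. By (11), there is a $t\in(-t_1,t_1)$ for which $E$ is a simple eigenvalue of $H_t$ with $0<|dE/dt|\le C$. Its eigenvector satisfies $\psi=-G'\Pi(H_t-H')\psi$, so by (12) it is attached to $K$. Averaging (7) with $p=1$ on $[-t_1,t_1]$ gives

$$
\int_{-t_1}^{t_1}dt\,\langle N_K(t)\rangle\ge c\,|J|\,{\rm Prob}(\mathcal N).
$$

By regularity, ${\rm Prob}(\mathcal N)\ge c$ and $\langle N_K(t)\rangle\le C\langle N_K(0)\rangle$. A large lattice contains $cV$ disjoint translates of $K$ with the same signs $\sigma_b$. Summing over them proves (I).

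We turn to large $\xi$. The lines in direction 1 are *rings*, labelled by the points $r$ of a three-dimensional torus. On a ring $H$ equals $\xi h_r$, with $h_r$ real and symmetric. If the product of the $R_b$ around the ring is a rotation by $\theta\in[0,\pi]$, the levels of $h_r$ are

$$
2\sin\frac{\pi+\phi+2\pi k}{L_1},\qquad\phi\in\{0,\theta,-\theta\},\quad k=1,\dots,L_1. \tag{13}
$$

Let $\mathcal E$ be a compact real set that contains no level with $\phi=0$, and let $|z-\xi\lambda|\le1$ for some $\lambda\in\mathcal E$. We claim that, for large $\xi$, every union of rings $X$ with a regular distribution of its links obeys

$$
\langle\|G^X_{rr'}(z)\|^s\rangle\le(C/\xi)^{s(1+|r-r'|)}. \tag{14}
$$

Call the left side $F(r)$. It is finite, since $H_X-z$ is invertible when all $\theta$ vanish. As a function of one link, the holonomy of $r$ is Haar distributed. By the upper bound in (6), with $f=\|G^X_{rr'}\|$, there is a constant $a>0$ such that the event ${\rm dist}(\lambda,{\rm spec}\,h_r)\ge2a$ carries half of $F(r)$. Applying (4) within $X$ to the single ring $r$ gives

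$$
F(r)\le2(a\xi)^{-s}\Big[\delta_{rr'}+e^{s|\mu|}\sum_{y\sim r}F(y)\Big].
$$

Maximizing and iterating as before gives (14).

Now let $z=\xi\lambda$. Suppose that $r$ and its six neighbors $y$ lie in $X$, and let $K$ be the union of these seven rings. Let $\mathcal A$ be the event that $G^{X\setminus K}$ exists and that its block rows and columns at the rings adjacent to $K$ have norm at most one. This event does not involve the links that touch $K$. Given these links, its probability is $1-O(\xi^{-s})$ by (14).

Assume $\mathcal A$ and $\|(h_y-\lambda)^{-1}\|\le M$ for all six $y$. The neighbors are not adjacent to each other, and eliminating $X\setminus K$ changes their block $\xi\bigoplus_y(h_y-\lambda)$ by $O(1)$. Eliminating the neighbors next leaves on $r$ the real Schur complement

$$
\xi\,[\,h_r-\lambda-\xi^{-2}\tilde S\,],\qquad
\tilde S=S+O(1/\xi),\qquad S=\sum_yT_y(h_y-\lambda)^{-1}T_y^T. \tag{15}
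$$

Here $T_y$ is block diagonal, and its blocks $T_{y,i}$ are the matrices $W_b$ or $W_b^T$ that join site $i$ of $r$ to $y$. The error terms may depend on $M$. The matrix $\tilde S$ does not depend on the links of $r$. The factors $e^{\pm\mu}$ have cancelled in $S$, which is symmetric. Left and right null vectors of (15) extend to eigenvectors of $H_X$ whose part outside $r$ has relative norm $O(1/\xi)$.

To prove (II), let $X$ be the whole lattice. Let $\mathcal E$ be a finite union of compact intervals in $(-2,2)$ that avoids all points $2\sin(\pi k/L_1)$. By (13), each $\lambda\in\mathcal E$ is a level of $h_r$ for exactly one angle $\theta(\lambda)\in(0,\pi)$, and this level is exactly double. We need to show that the neighbors split it along the real axis.

Trade one link of $r$ for the holonomy $\pm\exp(i\theta\,\hat n\cdot\vec\tau/2)$. Let $\omega$ denote the sign, the axis $\hat n$ and all other links. The conditional density $p(\theta|\omega)$ is bounded. On compact subsets of $(0,\pi)$ its logarithm is Lipschitz, uniformly in $\omega$.

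Let $\hat S$ be the compression of $S$ to the kernel of $h_r-\lambda$ at $\theta=\theta(\lambda)$. Take an orthonormal real basis $u',u''$ of this kernel and put $u=u'+iu''$. The two eigenvalues of $\hat S$ coincide only if

$$
u^TSu=\sum_{y,i,j}u_i^T\,T_{y,i}\,(h_y-\lambda)^{-1}_{ij}\,T_{y,j}^T\,u_j=0.
$$

No $u_i$ vanishes, because the complexified kernel contains a plane wave of constant length. As a function of the transverse links, the contribution of a given $y$ and pair $\{i,j\}$ with $i\ne j$ is orthogonal to all other terms with respect to Haar measure. At least one such contribution is nonzero, since $(h_y-\lambda)^{-1}$ is not block diagonal and the representation is irreducible. Thus $\hat S$ almost surely has distinct eigenvalues.

Call $\omega$ *good* for $\lambda$ if $\mathcal A$ holds, $\|(h_y-\lambda)^{-1}\|\le M$, and the gap of $\hat S$ is at least $1/M$. The last two conditions involve a fixed number of variables with bounded joint density. By dominated convergence, $\int_{\mathcal E}d\lambda\,{\rm Prob}(\text{not good})$ becomes arbitrarily small if we take first $M$ and then $\xi$ large. This is uniform in the volume.

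For good $\omega$, put $\theta=\theta(\lambda)+\xi^{-2}\theta'(\lambda)v$ with $v$ bounded. The double level of $h_r$ moves to $\lambda+\xi^{-2}v+O(\xi^{-4})$ and stays a fixed distance from the other levels. Eliminating those reduces the bracket in (15) to the real $2\times2$ matrix

$$
\xi^{-2}\,[\,v-\hat S+O(1/\xi)\,].
$$

Its determinant is continuous in $v$ and changes sign near each eigenvalue of $\hat S$. At each of the two resulting zeros the kernel is one-dimensional. The left and right null vectors lie within $O(1/\xi)$ of the same eigenvector of $\hat S$, and so do the left and right eigenvectors of $H$. Hence $E=\xi\lambda$ is algebraically simple and attached to $r$. First order perturbation theory gives $dE/d\theta=(1+O(1/\xi))\,\xi/\theta'(\lambda)$. By (7),

$$
\langle N_r\rangle\ge(1-O(1/\xi))\int_{\mathcal E}d\lambda\;2|\theta'(\lambda)|\,\big\langle1_{\rm good}\;p(\theta(\lambda)|\omega)\big\rangle .
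$$

As $\lambda$ runs through $(-2,2)$, the angle $\theta(\lambda)$ covers $(0,\pi)$ exactly $L_1$ times. Without the indicator, the integral therefore tends to $2L_1$ as $\mathcal E$ exhausts this interval. Choosing $\mathcal E$, $M$ and $\xi$ in this order gives $\langle N_r\rangle\ge(2-3\epsilon)L_1$. Summing over the $V/L_1$ rings proves (II).

Finally we prove (III). We use (14) with $\mathcal E=\{0\}$, which is allowed because $L_1$ is even. The condensate is $\Sigma=-i\,{\rm tr}\,G(im)/3V$. Given $r$, let $X$ be the lattice without the time slice opposite to $r$. On $X$ the chemical potential is removed by conjugation with $e^{\mu x_0}$ [1], so $G^X_{rr}$ does not depend on $\mu$. By (4), (14) and the Schwarz inequality,

$$
\langle\|G_{rr}-G^X_{rr}\|^{s/2}\rangle\le Ce^{-cL},
$$

both at $\mu$ and at zero chemical potential. Therefore $\langle|\Sigma(m,\mu)-\Sigma(m,0)|^{s/2}\rangle\le CL^3e^{-cL}$, which is the first half of (3).

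From now on $\mu=0$, so that $H$ is symmetric and $3V\Sigma={\rm tr}\,m/(H^2+m^2)$. We produce exact zero modes by changing the sign of a real determinant. At $\lambda=0$ the matrices $h_r$, $S$ and $\tilde S$ in (15) connect even sites only with odd sites. Call their even–odd blocks $A$, $B$ and $\tilde B$.

Consider a reference configuration with diagonal links in $K$. Put $R_b=1$ along the seven rings, except for one link of $r$ with $R_b={\rm diag}(-1,-1,1)$. The colors decouple, and the block $A^3$ is invertible. The blocks $A^1$ and $A^2$ each have one left and one right null vector, with entries $\pm1$. Hence

$$
\det(A-uB)=u^2\,b_1b_2\det A^3+O(u^3),\qquad b_a={\rm tr}\,(B^a\,{\rm adj}\,A^a).
$$

Each $b_a$ is bilinear in the signs $w^a$ of the transverse links at the even and the odd sites of $r$. Its coefficients are nonzero multiples of the even–odd entries of the matrices $(h_y^a)^{-1}$, so they do not all vanish. Since $w^1$ and $w^2$ are free, we can arrange $b_1b_2\ne0$.

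Let $\rho(t)$ be the rotation by $t\in[0,\pi]$ about the first color axis. Multiply $T_{y,i}$ from the left by $\rho(t)$ at all even sites of $r$, and call the resulting operator $H_X(t)$. This preserves Haar measure and replaces $\tilde B$ by $\rho(t)\tilde B$. At $t=\pi$ it reverses $b_2$ and leaves $b_1$ unchanged.

Suppose that $\mathcal A$ holds and that the links inside $K$ are within $\xi^{-3}$ of the reference configuration. For fixed large $\xi$ this has probability at least $c$. Then

$$
\det\big(A-\xi^{-2}\rho(t)\tilde B\big)=\pm\,\xi^{-4}\,b_1b_2\det A^3+O(\xi^{-5}),
$$

with the reference values on the right and with opposite signs at $t=0$ and $t=\pi$. So for some $t_0$ the operator $H_X(t_0)$ has a normalized zero mode $\psi$ with more than half of its weight on $r$.

For $|t-t_0|\le m$ we have $\|H_X(t)\psi\|\le Cm$. With $1_r$ the projector on the ring, the Schwarz inequality gives

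$$
{\rm tr}\,1_r\frac m{H_X(t)^2+m^2}\ge\frac{m\,\|1_r\psi\|^2}{\|H_X(t)\psi\|^2+m^2}\ge\frac cm .
$$

This holds on a set of $t\in[0,\pi]$ of length at least $m$. The rotation changes a regular density by at most a constant factor. Integrating over $t$ therefore gives

$$
\Big\langle{\rm tr}\,1_r\frac m{H_X^2+m^2}\Big\rangle\ge c\qquad(0<m\le1), \tag{16}
$$

with $c$ independent of $m$, of $X\supset K$, and of the links outside $X$ on which we may condition.

To pass from the mean to a typical configuration, cut the torus of rings into cubes $X$ of side $\ell$ and a remainder of $O(\ell L^2)$ rings. Removing the links between the pieces changes $H$ by a matrix of rank $O(V/\ell)$. It therefore changes $\Sigma(m,0)$ by $O(1/\ell m)$. The remainder contributes a nonnegative amount.

The trace for each cube depends only on its own links and is bounded by $3L_1\ell^3/m$. By (16), its mean given the preceding cubes is at least $c(\ell-2)^3$. The deviations from these conditional means are bounded and orthogonal, so their average tends to zero in probability as $L\to\infty$. Taking $\ell$ to be a large multiple of $1/m$ gives ${\rm Prob}[\Sigma(m,0)\ge2c]\to1$, with a new $c$ independent of $m$. Together with the first half of (3), this proves (III).

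In conclusion, the Dyson index of the staggered operator remains visible at order $V$ in the number of imaginary eigenvalues. At $\mu\ne0$ this number vanishes for fundamental $SU(2)$ and $SU(3)$ quarks, while for adjoint $SU(2)$ quarks it is proportional to the volume under the conditions of (I). On a sufficiently anisotropic lattice the imaginary eigenvalues form a majority and the quenched condensate persists, so its disappearance at $\mu\neq0$ does not follow from symmetry.

Our proofs say nothing about the continuum limit. The eigenvalues in (I) come from rare configurations near the upper edge of the spectrum, and (II) and (III) take $\xi$ large at fixed plaquette couplings. We leave open whether the $1/\sqrt N$ law of [5] describes the low-lying spectrum of the isotropic theory.

---

[1] N. Hatano and D.R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] K.B. Efetov, Phys. Rev. Lett. **79**, 491 (1997).

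[3] T. Banks and A. Casher, Nucl. Phys. **B169**, 103 (1980).

[4] M.A. Stephanov, Phys. Rev. Lett. **76**, 4472 (1996).

[5] M.A. Halasz, J.C. Osborn and J.J.M. Verbaarschot, Phys. Rev. D **56**, 7059 (1997), hep-lat/9704007.

[6] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[7] G. Akemann, M.J. Phillips and H.-J. Sommers, J. Phys. A **43**, 085211 (2010).

[8] S.-S. Byun and K. Noda, arXiv:2503.14942.

[9] Z. Xiao, K. Kawabata, X. Luo, T. Ohtsuki and R. Shindou, arXiv:2207.01826.

[10] I. Goldsheid and S. Sodin, Ann. Appl. Probab. **28**, 3075 (2018).

[11] F. Klopp, S. Nakamura, F. Nakano and Y. Nomura, Ann. Henri Poincaré **4**, 795 (2003); L. Erdős and D. Hasler, arXiv:1101.2139.

[12] M. Giordano and T.G. Kovács, Universe **7**, 194 (2021).

[13] F. Bruckmann, T.G. Kovács and S. Schierenberg, Phys. Rev. D **84**, 034505 (2011).

[14] A.J. McKane and M. Stone, Ann. Phys. **131**, 36 (1981); M. Golterman and Y. Shamir, Phys. Rev. D **68**, 074501 (2003).

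[15] S. Hands *et al.*, Eur. Phys. J. C **17**, 285 (2000).

[16] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[17] A. Elgart, M. Shamis and S. Sodin, arXiv:1201.2211.

[18] F. Wegner, Z. Phys. B **44**, 9 (1981).

[19] J.M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[20] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1980), Ch. IV, §6.
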